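# Only Gaussian Densities Pass an Isotropic Quadratic Focus without Vacuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum-hydrodynamic generative model of Antil, Kaltenbach, and Shah moves samples along the free Madelung flow and presupposes that the density stays positive. Its authors verify this for Gaussian reference densities with isotropic quadratic initial phases. We prove that, once such a phase focuses within the time horizon, no other reference is possible: in every dimension, a positive classical solution exists up to and including the focal time only if the reference is Gaussian. No decay rate or analyticity is assumed, and an explicit example shows that no earlier time would suffice.

The proof rests on a rigidity theorem. A square-integrable function whose fractional Fourier transforms are jointly continuous and have no real zeros is a polynomial times a Gaussian. It is a Gaussian if the dimension is one or the function is real-valued.

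We also treat zero initial phase. If the amplitude is integrable, positivity for all times forces its Fourier transform, on every line through the origin, to be entire of order at most two with finitely many nonreal zeros. Such a reference has sub-Gaussian tails and violates the bounded-acceleration hypothesis of the model's short-time transport estimate.

*AMS MSC (2020):* Primary: 35Q41, 35Q40; Secondary: 30D15, 42B10, 81S30

## 1. Introduction

A deterministic generative model turns samples of a reference density into samples of a target by moving them along a flow. Antil, Kaltenbach, and Shah [2] take this flow from the free Schrödinger equation

$$
i\partial_t\Psi=-\tfrac12\Delta\Psi\quad\text{in }\mathbb R^d\times(0,T),\qquad \Psi(\cdot,0)=\Psi_0:=\sqrt{\rho_0}\,e^{i\theta_0}. \tag{1.1}
$$

The reference density $\rho_0$ is fixed, and the initial phase $\theta_0$ is the control. As long as $\Psi=\sqrt\rho\,e^{i\theta}$ has no zeros, the pair $(\rho,\theta)$ solves the *free Madelung system*

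$$
\partial_t\rho+\operatorname{div}(\rho\nabla\theta)=0,\qquad \partial_t\theta+\tfrac12|\nabla\theta|^2+Q_{\mathrm B}(\rho)=0,\qquad Q_{\mathrm B}(\rho):=-\frac{\Delta\sqrt\rho}{2\sqrt\rho},
$$

and samples move with velocity $\nabla\theta$. A zero of $\Psi$ is called a *vacuum point*.

The theory in [2] is formulated for a general reference, on the condition that no vacuum occurs [2, Assumption 2.1]. This condition is verified for isotropic Gaussian references and the *isotropic quadratic phases*

$$
\theta_0(x)=\tfrac a2|x|^2+\mathbf u\cdot x+c_0,\qquad a,c_0\in\mathbb R,\ \mathbf u\in\mathbb R^d \tag{1.2}
$$

[2, Prop. 3.1]. We ask how far this result extends to other references.

The answer depends on the sign of $1+aT$. If $a<0$, the classical rays launched by (1.2) meet at the *focal time* $-1/a$. Some non-Gaussian references remain free of vacuum at all earlier times, but none has a positive solution that includes the focal time.

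The proof counts complex zeros. Along each line $x+vt$, the wave function extends holomorphically to $\operatorname{Im}t<0$. Without vacuum, the number $N$ of its zeros cannot depend on the line. This forces the initial amplitude to be a Gaussian times a polynomial of degree at most $2N$. An identity for the mean phase then shows that the polynomial is constant.

**Relation to previous work and novelty.** Vacuum is a well-known obstacle to the Madelung transform (*cf.* [5] and [2, Rem. 2.2]). Our concern is which data can avoid it.

The prototype for our rigidity theorem is Hudson's characterization of Gaussians by nonnegativity of the Wigner function [9, 13]. Zero sets of Wigner functions and short-time Fourier transforms are studied in [1, 7], where polynomials times Gaussians also arise (*cf.* [7, Prop. 6.2]). Our hypothesis concerns only zeros of marginals of the Wigner function.

The closest work is that of Cerf, Wassner, Davis, Arzani, and Chabaud [6] (see also [16]), which treats $d=1$. Under an exponential energy bound, they show that a non-Gaussian wave function has a *complex* zero [6, Thm. 2]. They obtain a *real* zero of some fractional Fourier transform for a polynomial times a Gaussian whose zeros are simple and either well separated or unequally divided between the half-planes [6, Thms. 7 & 8]. We obtain a real zero for every non-Gaussian function in $L^2(\mathbb R)$ with jointly continuous transforms, and we also treat higher dimensions. We do not prove their stronger conjecture that each zero of the polynomial becomes real at some angle.

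**Main contributions.**

- *Sharp focusing threshold* (Theorem 3.4). In every dimension, the phase (1.2) admits a non-Gaussian reference with a positive classical solution on $[0,T]$ if and only if $1+aT>0$. One of the two controls in [2, Thm. 3.2] always violates this inequality.
- *Gaussian rigidity* (Proposition 3.1 and Theorem 3.3). If the fractional Fourier transforms of $f\in L^2(\mathbb R^d)$ are jointly continuous and zero-free, then $f$ is a polynomial times a Gaussian. It is a Gaussian if $d=1$, if $f$ is real, or if $|f|$ is radial.
- *Global solutions* (Theorem 4.2). If a continuous solution with data in $L^1\cap L^2$ has a bounded vacuum set in $\mathbb R^d\times\mathbb R$, then the Fourier transform of its data has a factorization of Laguerre–Pólya type on each line where it is not identically zero.

**Organization of the paper.** Section 2 sets up the holomorphic extension along lines. Section 3 proves the rigidity theorem and the focusing threshold. Section 4 treats global solutions.

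## 2. The Free Madelung System on Compactified Space-Time

In this section, we fix the notion of solution, attach the time $t=\infty$, and extend the wave function to complex times.

We take $\hbar=m=1$, which a dilation of space achieves without changing $a$ or $T$. We write $\mathbb C_\pm:=\{\pm\operatorname{Im}t>0\}$ and $\hat f(k):=(2\pi)^{-d/2}\int e^{-ik\cdot x}f\,dx$. The dot product on $\mathbb C^d$ is bilinear.

Let $\mathcal G$ be the class of functions

$$
f(x)=P(x)\exp\bigl(-\tfrac12x\cdot Ax+b\cdot x\bigr), \tag{2.1}
$$

where $P\neq0$ is a polynomial, $b\in\mathbb C^d$, and $A$ is complex symmetric with $\operatorname{Re}A>0$. We call $f$ a *Gaussian* if $P$ is constant. The class $\mathcal G$ is invariant under the Fourier transform. By Fubini's theorem, the condition $\operatorname{Re}A>0$ is automatic if an expression (2.1) belongs to $L^2$.

### 2.1. Admissible data

An element of $C(I;L^2(\mathbb R^d))$ is called *continuous* if it has a jointly continuous representative on $\mathbb R^d\times I$. This representative then agrees with it almost everywhere at every fixed time.

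**Definition 2.1** (Admissibility). A probability density $\rho_0$ and a phase $\theta_0$ are *admissible on $[0,T]$* if $e^{it\Delta/2}\Psi_0$ is continuous and zero-free on $\mathbb R^d\times[0,T]$.

**Remark 2.2** (Relation to classical solutions). In [2, Assumption 2.1], condition (A.1) asks for a unique classical solution of unit mass, and (A.2) asks for $\rho>0$. Condition (A.3) adds smoothness, and (A.4) asks for a globally Lipschitz velocity of linear growth.

The first two conditions already imply admissibility. Indeed, $\sqrt\rho\,e^{i\theta}$ is then a zero-free classical solution of (1.1). It is pointwise continuous with constant norm, so it lies in $C([0,T];L^2)$, where solutions are unique.

### 2.2. Hermite–Gaussian packets and the lens transform

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and let $H_\alpha$ be its orthonormal Hermite polynomials. They satisfy $\mathcal N_jH_\alpha=\alpha_jH_\alpha$, where $\mathcal N_j:=-\partial_{y_j}^2+y_j\partial_{y_j}$. Given $A_1,\dots,A_d\in\mathbb C$ with positive real parts, set, for real $t$,

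$$
q_j:=1+iA_jt,\qquad \sigma_j:=\frac{|q_j|}{\sqrt{2\operatorname{Re}A_j}},\qquad \tau_j:=\arg q_j,\qquad g:=\prod_{j=1}^dq_j^{-1/2}e^{-A_jx_j^2/(2q_j)}.
$$

Then $\dot\tau_j=1/(2\sigma_j^2)>0$, and $\tau_j$ increases by $\pi$ as $t$ runs through $\mathbb R$. The Gaussian $g$ solves the Schrödinger equation and satisfies $\partial_{x_j}\log g=(-\dot\tau_j+i\dot\sigma_j/\sigma_j)x_j$. Substitution shows that

$$
g(x,t)\,p(x_1/\sigma_1,\dots,x_d/\sigma_d,t) \tag{2.2}
$$

is a solution precisely when $i\partial_tp=\sum_j\dot\tau_j\mathcal N_jp$. For polynomial $p$, this means

$$
p(y,t)=\sum_\alpha c_\alpha\,e^{-i\sum_j\alpha_j\tau_j(t)}H_\alpha(y). \tag{2.3}
$$

These are the classical Hermite–Gaussian packets (*cf.* [8]).

For $f=\sum_\alpha c_\alpha H_\alpha(\sqrt2x)e^{-|x|^2/2}\in L^2(\mathbb R^d)$, the *fractional Fourier transforms* of $f$ are

$$
\psi_f(x,\tau):=\sum_\alpha c_\alpha e^{-i|\alpha|\tau}H_\alpha(\sqrt2x)e^{-|x|^2/2},\qquad\tau\in\mathbb R.
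$$

They satisfy

$$
\psi_f(\cdot,\tfrac\pi2)=\hat f,\qquad \psi_f(x,\tau+\pi)=\psi_f(-x,\tau),\qquad \psi_{\bar f}(x,-\tau)=\overline{\psi_f(x,\tau)}. \tag{2.4}
$$

Taking $A_j=1-ia$ in (2.2) and passing to limits in $L^2$ gives the *lens transform* (*cf.* [15]). With $q=\lambda e^{i\tau}:=1+(a+i)t$ and $\lambda>0$, it reads

$$
\bigl[e^{it\Delta/2}(e^{ia|\cdot|^2/2}f)\bigr](x)=q^{-d/2}\,e^{i\dot\lambda|x|^2/(2\lambda)}\,\psi_f(x/\lambda,\tau). \tag{2.5}
$$

**Definition 2.3.** A function $f\in L^2(\mathbb R^d)$ is *completely vacuum-free* if $\psi_f$ is continuous and zero-free on $\mathbb R^d\times\mathbb R$.

### 2.3. Holomorphic extension along lines

For $f\in L^2(\mathbb R^d)$, write $u:=e^{it\Delta/2}f$. The formula

$$
u(z,t)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{ik\cdot z-it|k|^2/2}\hat f(k)\,dk \tag{2.6}
$$

defines a holomorphic function on $\mathbb C^d\times\mathbb C_-$. For $x,v\in\mathbb R^d$, set

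$$
\Phi_{x,v}(t):=(1+it)^{d/2}\,e^{(1-it)|v|^2/2}\,u(x+vt,t). \tag{2.7}
$$

**Proposition 2.4** (Zero counting). *Suppose that $\psi_f$ is continuous. Then each $\Phi_{x,v}$ is continuous on $\mathbb C_-\cup\mathbb R\cup\{\infty\}$, with*

$$\Phi_{x,v}(\infty)=e^{|v|^2/2+ix\cdot v}\hat f(v).$$

*The boundary values are jointly continuous in $(x,v,t)$. On each connected set of pairs $(x,v)$ for which they do not vanish, the number of zeros of $\Phi_{x,v}$ in $\mathbb C_-$ is finite and constant.*

*Proof.* For real $t=\tan\tau$, formula (2.5) with $a=0$ gives

$$
\Phi_{x,v}(t)=\exp\Bigl(\frac{|v|^2}2+i\,\frac{t(|x|^2-|v|^2)+2t^2\,x\cdot v}{2(1+t^2)}\Bigr)\,\psi_f(x\cos\tau+v\sin\tau,\tau).
$$

By (2.4), this function is continuous on $\mathbb R^{2d}\times(\mathbb R\cup\{\infty\})$ and has the stated value at $\infty$. We must show that these boundary values are attained from $\mathbb C_-$.

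Fix $v$ and put

$$
U(x,t):=e^{-iv\cdot x-it|v|^2/2}u(x+vt,t)=\bigl[e^{it\Delta/2}(e^{-iv\cdot(\cdot)}f)\bigr](x).
$$

The map $t\mapsto U(\cdot,t)\in L^2$ is bounded and continuous on $\mathbb C_-\cup\mathbb R$ and holomorphic in $\mathbb C_-$. Hence, for $\varphi\in C_c(\mathbb R^d)$, the function $\int\varphi\,U(\cdot,t)\,dx$ is the Poisson integral of its boundary values. By the first display, $U$ is bounded on $K\times\mathbb R$ for compact $K$. Letting $\varphi$ tend to a Dirac mass, we find that $U(x,\cdot)$ is the Poisson integral of its bounded continuous boundary values.

Thus $\Phi_{x,v}$ is continuous up to $\mathbb R$, has polynomial growth, and is bounded on $\mathbb R$. By the Phragmén–Lindelöf principle, it is bounded. It is therefore the Poisson integral of its own boundary values, which gives continuity at $\infty$. The last assertion follows from the argument principle. ∎

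## 3. Gaussian Rigidity and Vacuum Formation at a Focus

In this section, we first show that completely vacuum-free functions belong to $\mathcal G$. We then remove the polynomial factor and apply the result to the phases (1.2).

### 3.1. Reduction to a polynomial times a Gaussian

We use Stoll's theorem [14]: an analytic hypersurface in $\mathbb C^d$ whose $(2d-2)$-dimensional volume in the ball $B_R$ is $O(R^{2d-2})$ is algebraic. Step 2 below borrows from tomography the device of expanding a transport equation in angular Fourier modes (*cf.* [3]).

**Proposition 3.1** (Polynomial reduction). *Every completely vacuum-free $f\in L^2(\mathbb R^d)$ belongs to $\mathcal G$.*

*Proof.* Identify $(x,v)$ with $z:=x-iv\in\mathbb C^d$. By (2.6) and the Cauchy–Schwarz inequality, $F(z):=u(z,-i)$ is an entire function, not identically zero, with

$$
|F(z)|\le Ce^{|z|^2/2}. \tag{3.1}
$$

*Step 1: A majorant for $F$.* The variable $\zeta:=(t+i)/(t-i)$ maps $\mathbb C_-$ onto the unit disc, and $\Phi_{x,v}=2^{d/2}F(z)$ at $\zeta=0$. By Proposition 2.4, there is an integer $N\geq0$, independent of $z$, such that

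$$
\Phi_{x,v}=K_z(\zeta)\prod_{n=1}^N(\zeta-\zeta_n(z)).
$$

Here $|\zeta_n(z)|<1$, and $K_z$ is holomorphic in the disc and continuous and zero-free on its closure.

The function $\zeta^{-N}\Phi_{x,v}$ has winding number zero on $|\zeta|=1$. It thus has a continuous logarithm $L(z,\zeta)$ on $\mathbb C^d\times\{|\zeta|=1\}$. For each $z$ and a suitable branch of $\log K_z$,

$$
L=\log K_z(\zeta)+\sum_{n=1}^N\log(1-\zeta_n/\zeta).
$$

Let $\Lambda(z)$ and $\Sigma(z)$ be the averages of $L$ and $-\zeta L$ over the unit circle. Both are continuous in $z$. The last formula gives $e^{\Lambda}=K_z(0)$ and $\Sigma=\sum_n\zeta_n$. Consequently,

$$
\log|F|\le\operatorname{Re}\Lambda,\qquad|\Sigma|\le N\qquad\text{in }\mathbb C^d. \tag{3.2}
$$

*Step 2: A transport identity.* Fix a real $t$. By (2.7), the exponential of $L-\frac12(1-it)|v|^2$ depends only on $x+vt$. By continuity, so does the function itself. Hence, in the sense of distributions,

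$$
(\partial_{v_j}-t\,\partial_{x_j})L=(1-it)v_j.
$$

Multiply by $\zeta-1$ and use

$$
t(\zeta-1)=i(\zeta+1),\qquad\partial_{v_j}-i\partial_{x_j}=-2i\partial_{z_j},\qquad\partial_{v_j}+i\partial_{x_j}=2i\partial_{\bar z_j}.
$$

The result is $(\partial_{\bar z_j}+\zeta\partial_{z_j})L=i\zeta v_j$. Averaging over the circle, we obtain

$$
\partial_{\bar z_j}\Lambda=\partial_{z_j}\Sigma,\qquad j=1,\dots,d. \tag{3.3}
$$

*Step 3: Logarithmic growth of the means.* Choose a smooth radial $\chi\ge0$ of integral one, supported in $\{1\le|z|\le2\}$. Set $\Lambda_R(z):=\Lambda(Rz)$, $\Sigma_R(z):=\Sigma(Rz)$, and $M(R):=\int\Lambda_R\,\chi$. The pair $(\Lambda_R,\Sigma_R)$ also satisfies (3.3).

The operator $\sum_j(z_j\partial_{z_j}-\bar z_j\partial_{\bar z_j})$ is a multiple of the generator of the rotations $z\mapsto e^{is}z$. Applied to $\Lambda_R$, it therefore gives zero when tested against $\chi$. It follows that

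$$
\begin{aligned}
RM'(R)&=\sum_j\bigl\langle(z_j\partial_{z_j}+\bar z_j\partial_{\bar z_j})\Lambda_R,\chi\bigr\rangle
=2\sum_j\bigl\langle\bar z_j\partial_{\bar z_j}\Lambda_R,\chi\bigr\rangle\\
&=-2\int\Sigma_R\sum_j\bar z_j\partial_{z_j}\chi .
\end{aligned}
$$

By (3.2), $|RM'(R)|\le CN$. Let $\mathfrak m(R)$ be the mean of $\log|F|$ over $|z|=R$. It is nondecreasing, so

$$
\mathfrak m(R)\le\operatorname{Re}M(R)\le C+CN\log R\qquad\text{for }R\ge1.
$$

*Step 4: Factorization.* Since $\mathfrak m$ is convex in $\log R$, the quantity $R\,\mathfrak m'(R)$ is bounded. By Jensen's formula, it is a constant multiple of $R^{2-2d}$ times the volume of the zero divisor of $F$ in $B_R$. Stoll's theorem shows that this divisor is algebraic (for $d=1$, finite). Thus $F=P_0e^h$ with $P_0$ a polynomial and $h$ entire.

Apply (3.1) and Hadamard's theorem on each complex line through a point where $F\neq0$. On each such line $h$ has degree at most two, so $h$ is a polynomial of degree at most two.

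Since $F|_{\mathbb R^d}=e^{\Delta/2}f$ lies in $L^2$, it belongs to $\mathcal G$. So does its Fourier transform $e^{-|k|^2/2}\hat f$. Hence $\hat f$ is a square-integrable expression of the form (2.1), and $f\in\mathcal G$. ∎

### 3.2. Removal of the polynomial factor

**Proposition 3.2** (Constancy of the polynomial). *Let $f$ be given by (2.1) and be completely vacuum-free. If $\operatorname{Re}A$ and $\operatorname{Im}A$ commute, then $P$ is constant.*

*Proof.* By (2.4) and (2.5), a function in $\mathcal G$ is completely vacuum-free exactly when $u$ and $\hat f$ have no real zeros. Rotations, translations, and modulations preserve this property. We may therefore assume that $A=\operatorname{diag}(A_1,\dots,A_d)$ and $b=0$. Then $u$ is given by (2.2)–(2.3), with $c_\alpha=0$ for $|\alpha|>r:=\deg P$. Let $N$ be the common number of zeros of the functions $\Phi_{x,v}$ in $\mathbb C_-$.

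*Step 1: We have $r\le2N$.* Choose $e\in\mathbb R^d$ such that $w\mapsto P(we)$ has degree $r$. This polynomial has no real zeros. Replacing $e$ by $-e$ if necessary, we may assume that at least $r/2$ of its zeros lie in $\mathbb C_-$.

Since $\hat f$ has Gaussian decay, (2.6) is holomorphic near $\mathbb C^d\times\{0\}$. Thus $u(we,w/n)\to f(we)$ locally uniformly in $w\in\mathbb C$ as $n\to\infty$. By Hurwitz's theorem, $\Phi_{0,ne}$ has at least $r/2$ zeros in $\mathbb C_-$ for large $n$.

*Step 2: The total change of phase.* Formula (2.3) extends $p$ continuously to $t=\pm\infty$. Each $\tau_j$ increases by $\pi$, so

$$
p(y,+\infty)=p(-y,-\infty). \tag{3.4}
$$

Along the line $x=vt$, we have $x_j/\sigma_j\to\pm v_j\sqrt{2\operatorname{Re}A_j}/|A_j|$ as $t\to\pm\infty$, while $|1+it|^{d/2}|g|$ stays bounded. Since $\Phi_{0,v}(\infty)\ne0$ for every $v$, the polynomials $p(\cdot,\pm\infty)$ have no real zeros either.

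We can thus write $p=|p|e^{i\vartheta}$ with $\vartheta$ continuous on $\mathbb R^d\times[-\infty,\infty]$. Along a line, the argument of a zero-free polynomial of degree at most $r$ varies by at most $\pi r$. Hence $\vartheta$ is bounded.

The function $\Phi_{0,0}(t)$ is the product of $p(0,t)$ and $\prod_j\bigl((1+it)/(1+iA_jt)\bigr)^{1/2}$. The second factor is holomorphic and zero-free on the closed lower half-plane, including $\infty$. As $t$ increases, the boundary of $\mathbb C_-$ is traversed clockwise, so $\vartheta(0,\cdot)$ changes by $-2\pi N$. By (3.4) and continuity in $y$,

$$
\vartheta(y,+\infty)=\vartheta(-y,-\infty)-2\pi N\qquad\text{for all }y\in\mathbb R^d. \tag{3.5}
$$

*Step 3: The mean phase.* Set $E(t):=\int\vartheta\,|p|^2\,d\gamma$. From (3.4), (3.5), and the symmetry of $\gamma$, we get

$$
E(+\infty)-E(-\infty)=-2\pi N\sum_\alpha|c_\alpha|^2. \tag{3.6}
$$

On the other hand, the equation $i\partial_tp=\sum_j\dot\tau_j\mathcal N_jp$ gives

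$$
|p|^2\partial_t\vartheta=-\sum_j\dot\tau_j\operatorname{Re}(\bar p\,\mathcal N_jp),\qquad
\partial_t|p|^2=2\sum_j\dot\tau_j\,(y_j-\partial_{y_j})\bigl(|p|^2\partial_{y_j}\vartheta\bigr).
$$

Since $\vartheta$ is bounded and $|p|\,|\nabla\vartheta|\le|\nabla p|$, we may differentiate $E$ under the integral and integrate by parts. This yields

$$
E'(t)=2\sum_j\dot\tau_j\int|p|^2(\partial_{y_j}\vartheta)^2\,d\gamma-\sum_j\dot\tau_j\sum_\alpha\alpha_j|c_\alpha|^2.
$$

Integrating over $\mathbb R$ and comparing with (3.6), we obtain

$$
2\sum_j\int_{\mathbb R}\dot\tau_j\int|p|^2(\partial_{y_j}\vartheta)^2\,d\gamma\,dt+\pi\sum_\alpha(2N-|\alpha|)\,|c_\alpha|^2=0. \tag{3.7}
$$

By Step 1, every term in (3.7) is nonnegative, so every term vanishes. In particular, $p(\cdot,0)$ has constant argument, whence $c_0=\int p(\cdot,0)\,d\gamma\neq0$. The term with $\alpha=0$ now gives $N=0$, and thus $r=0$. ∎

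**Theorem 3.3** (Gaussian rigidity). *Let $f\in L^2(\mathbb R^d)$ be completely vacuum-free. Then $f$ is a Gaussian in each of the following cases:*

1. *$d=1$;*
2. *$f$ is real-valued;*
3. *$|f|$ is radial;*
4. *$e^{ix\cdot Sx/2}f$ is completely vacuum-free for every real symmetric matrix $S$.*

*Proof.* By Proposition 3.1, $f$ has the form (2.1). We check the hypothesis of Proposition 3.2, which is trivial in case 1.

In case 2, the identity $f=\bar f$ shows that $\exp(-ix\cdot(\operatorname{Im}A)x+2i\operatorname{Im}b\cdot x)$ is a rational function. It is therefore constant, and $\operatorname{Im}A=0$.

In case 3, the limit $\lim_{s\to\infty}s^{-2}\log|f(se)|=-\frac12e\cdot(\operatorname{Re}A)e$ is the same for all unit vectors $e$. Hence $\operatorname{Re}A$ is a multiple of the identity.

In case 4, apply Proposition 3.2 to $e^{ix\cdot Sx/2}f$ with $S=\operatorname{Im}A$. ∎

### 3.3. The focusing threshold

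**Theorem 3.4** (Sharp focusing threshold). *Let $d\ge1$ and $T>0$, and let $\theta_0$ be given by (1.2).*

1. *If $1+aT\le0$, then a probability density $\rho_0$ and the phase $\theta_0$ are admissible on $[0,T]$ if and only if $\rho_0$ is a nondegenerate, not necessarily isotropic, Gaussian density.*
2. *If $1+aT>0$, then, for every $\beta>0$, the non-Gaussian density*
$$\rho_0(x)=C_\beta^2\cosh^2(\beta x_1)\,e^{-|x|^2},$$
*with normalizing constant $C_\beta>0$, and the phase $\theta_0$ are admissible on $[0,T]$. The solution satisfies all of the conditions (A.1)–(A.4) in [2].*

*Proof.* A Galilean transformation removes the affine part of $\theta_0$. We may thus assume that $\Psi_0=e^{ia|x|^2/2}f$ with $f=\sqrt{\rho_0}$. Let $q:=1+(a+i)t$.

1\. Gaussians remain Gaussians under (1.1), so Gaussian densities are admissible. Conversely, let the pair be admissible. We have $a<0$ and $-1/a\le T$. As $t$ runs through $[0,-1/a]$, the angle $\arg q$ increases from $0$ to $\pi/2$. By (2.5), $\psi_f$ is continuous and zero-free on $\mathbb R^d\times[0,\pi/2]$.

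Since $f$ is real, (2.4) transfers this property first to $[-\pi/2,0]$ and then to every interval $[n\pi/2,(n+1)\pi/2]$. Adjacent pieces agree at their common endpoint, where they are continuous representatives of the same $L^2$ function. Hence $f$ is completely vacuum-free, and case 2 of Theorem 3.3 applies.

2\. The amplitude $f$ is a sum of two Gaussians, as in the two-slit model of [12]. With $A:=1-ia$, the solution is

$$
\Psi(x,t)=C_\beta\,q^{-d/2}\exp\Bigl(\frac{-A|x|^2+i\beta^2t}{2q}\Bigr)\cosh\Bigl(\frac{\beta x_1}{q}\Bigr). \tag{3.8}
$$

For $t\in[0,T]$, the number $q$ stays in a compact subset of the open right half-plane. Thus $\beta x_1/q$ stays in a closed double sector that meets the imaginary axis only at $0$. On this sector, $|\cosh|$ is bounded below by a positive constant.

Therefore $\Psi$ is smooth and zero-free, and $\nabla^2\log\Psi$ is bounded. The velocity $\operatorname{Im}\nabla\log\Psi$ is uniformly Lipschitz and vanishes at $x=0$. Uniqueness follows as in Remark 2.2. ∎

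The obstruction also applies to the sum of a general phase and a strong lens.

**Corollary 3.5** (General phases). *Let $\hat\Psi_0\in L^1(\mathbb R^d)$, and suppose that $d=1$ or that $\rho_0$ is radial. If $\Psi_0$ is not a Gaussian, then $(\rho_0,\theta_0+\frac a2|x|^2)$ is inadmissible on $[0,T]$ for all sufficiently negative $a$.*

*Proof.* Suppose that the pair is admissible along a sequence $a\to-\infty$. Then $\arg(1+(a+i)T)\to\pi$, and (2.5) shows that $\psi_{\Psi_0}$ is continuous and zero-free for $0\le\tau<\pi$. Since $\hat\Psi_0\in L^1$, formula (2.5) with $a=0$ also gives continuity for $|\tau|<\pi/2$. By (2.4), $\Psi_0$ is completely vacuum-free, contrary to Theorem 3.3. ∎

**Remark 3.6** (Meaning and scope). The two controls $\theta_{0,\star}^\pm$ of [2, Thm. 3.2] steer a Gaussian of width $\sigma_0$ to one of width $\sigma_\star$. They have

$$
1+aT=\pm\sigma_0^{-1}\bigl(\sigma_\star^2-\tfrac{T^2}{4\sigma_0^2}\bigr)^{1/2}.
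$$

Hence $\theta_{0,\star}^-$ becomes inadmissible under every non-Gaussian perturbation of the reference, however small or smooth. If $\hat\Psi_0\in L^1$, the solution is continuous, and the failure is an actual vacuum point. This point may lie far in the tails. The theorem limits the classical framework of [2], but it does not exclude transport along almost every trajectory in the sense of [4].

For the amplitude in part 2 of Theorem 3.4, formula (3.8) with $a=0$ shows that $\psi_f$ can vanish only when $\tau\in\frac\pi2+\pi\mathbb Z$. Thus Theorem 3.3 fails if this single angle is omitted. For $d\ge2$, we do not know whether Proposition 3.2 holds without the commutation hypothesis.

## 4. Global-in-Time Solutions and the Laguerre–Pólya Class

In this section, we allow $\hat f$ to vanish, so that no condition is imposed at $t=\infty$. By (3.8) with $a=0$, non-Gaussian solutions can then avoid vacuum forever. In that example, $\hat f$ is a Gaussian times $\cos(\beta k_1)$. We show that a similar factorization is necessary.

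The following lemma is modeled on the classical Laguerre–Pólya theory of limits of polynomials with restricted zeros (*cf.* [10, Chap. VIII]). It requires no uniform growth bound.

**Lemma 4.1** (Limits of functions with few zeros). *Let $G_n$ be continuous on $\mathbb C_+\cup\mathbb R$ and holomorphic in $\mathbb C_+$, with at most $N$ zeros in $\mathbb C_+$. Suppose that $|G_n(w)|\le e^{\kappa_n\operatorname{Im}w}$ for some $\kappa_n\ge0$, and that $G_n\to G$ locally uniformly on $\mathbb R$ with $G(0)\neq0$. Then $G$ extends continuously to $\mathbb C_+\cup\mathbb R$, holomorphically in $\mathbb C_+$ and with at most $N$ zeros there. Moreover,*

$$
\log|G(w)|\le C(1+|w|)^3\ \text{ in }\mathbb C_+,\qquad\log|G(iy)|\ge-Cy\ \text{ for large }y>0. \tag{4.1}
$$

*Proof.* All constants below are independent of $n$. Choose $J=[-\delta,\delta]$ such that $|G_n-G(0)|\le|G(0)|/2$ on $2J$ for large $n$. Write $G_n=B_ne^{i\phi_n}$, where $B_n$ is the finite Blaschke product formed with the zeros of $G_n$ in $\mathbb C_+$.

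We have $|e^{i\kappa_nw}G_n/B_n|\le1$, so $\phi_n+\kappa_nw$ has nonnegative imaginary part. Let $\nu_n\geq0$ be the measure in its Herglotz representation. On $J$, it has the uniformly bounded density $-\pi^{-1}\log|G_n|$. Using

$$
\frac1{s-w}=\frac1s+\frac w{s^2}+\frac{w^2}{s^3}+\frac{w^3}{s^3(s-w)}, \tag{4.2}
$$

we can write

$$
\phi_n(w)=\int_J\frac{d\nu_n(s)}{s-w}+\omega_n(w),\qquad
\omega_n(w)=\ell_n(w)+\int_{\mathbb R\setminus J}\frac{w^3\,d\nu_n(s)}{s^3(s-w)},
$$

where $\ell_n$ is a real polynomial of degree at most two.

On $J$, the function $\operatorname{Re}\phi_n=\arg G_n-\arg B_n$ has oscillation at most $\pi+2\pi N$. We choose the branch of $\phi_n$ so that it is uniformly bounded there. The Hilbert transform is bounded on $L^2$, so $\omega_n$ is bounded in $L^2(J)$. For $w\in J/2$,

$$
\omega_n'''(w)=6\int_{\mathbb R\setminus J}\frac{d\nu_n(s)}{(s-w)^4}\ge\int_{\mathbb R\setminus J}\frac{d\nu_n(s)}{s^4}.
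$$

Testing against a nonnegative bump function and integrating by parts three times gives $\int_{\mathbb R\setminus J}s^{-4}d\nu_n\le C$. The integral in $\omega_n$ is then bounded on $J/2$, so the coefficients of $\ell_n$ are bounded as well.

For $w\in\mathbb C_+$ and $y>0$, we have

$$
-\operatorname{Im}\frac{w^3}{s^3(s-w)}\le\frac{6|w|^3}{s^4},\qquad
\operatorname{Im}\frac{(iy)^3}{s^3(s-iy)}=-\frac{y^3}{s^2(s^2+y^2)}\le0.
$$

The first inequality is immediate for $|s|\ge2|w|$. For $|s|<2|w|$, it follows from (4.2) and $\operatorname{Im}(s-w)^{-1}\ge0$. We conclude that

$$
\log|G_n(w)|\le C(1+|w|)^3,\qquad\log|G_n(iy)|\ge\log|B_n(iy)|-Cy\quad(y\ge1).
$$

Thus $(G_n)$ is uniformly bounded on each half-disc and uniformly Cauchy on its diameter. By the two-constants theorem, it converges locally uniformly on $\mathbb C_+\cup\mathbb R$. Hurwitz's theorem bounds the number of zeros of the limit.

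Finally, a subsequence of $|B_n|$ converges in $\mathbb C_+$ to $|B|$, where $B$ is a Blaschke product of degree at most $N$. Since $|B(iy)|\to1$ as $y\to\infty$, we obtain (4.1). ∎

**Theorem 4.2** (Factorization of the Fourier transform). *Let $f\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$. Suppose that $u=e^{it\Delta/2}f$ is continuous on $\mathbb R^d\times\mathbb R$ and has a bounded, possibly empty, zero set. Then, for every $v\in\mathbb R^d$ with $\hat f(v)\ne0$ and every unit vector $e$,*

$$
\hat f(v+we)=P(w)\,\exp(-cw^2+bw)\prod_j\Bigl(1-\frac w{k_j}\Bigr)\exp\Bigl(\frac w{k_j}\Bigr),\qquad w\in\mathbb R. \tag{4.3}
$$

*Here $P$ is a polynomial, $b,c\in\mathbb C$ with $\operatorname{Re}c\ge0$, and the $k_j$ are nonzero real numbers with $\sum_jk_j^{-2}<\infty$.*

*Proof.* Normalize $\|f\|_{L^1}=(2\pi)^{d/2}$. By (2.5) with $a=0$, the function $\psi_f$ is continuous for $|\tau|<\pi/2$. Solutions with integrable data are continuous for $t>0$, so (2.5) with $a=-1$ gives continuity near $\tau=\pi/2$. By (2.4), Proposition 2.4 applies.

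For all large real $n$, the line $t\mapsto(ne+vt,t)$ avoids the zero set of $u$, and $\Phi_{ne,v}(\infty)\neq0$. Hence $\Phi_{ne,v}$ has a fixed number $N$ of zeros in $\mathbb C_-$. Put $t=n/w$ with $w\in\mathbb C_+$. By the formula for the Schrödinger kernel, $u(ne+vt,t)$ is a nonvanishing holomorphic multiple of

$$
G_n(w):=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\Bigl(-iv\cdot y+iw\Bigl(\frac{|y|^2}{2n}-e\cdot y\Bigr)\Bigr)f(y)\,dy.
$$

We have $|G_n(w)|\le\exp(\frac n2\operatorname{Im}w)$. By dominated convergence, $G_n(w)\to G(w):=\hat f(v+we)$ locally uniformly on $\mathbb R$.

Apply Lemma 4.1 for $e$ and for $-e$, and join the two extensions by Morera's theorem. We find that $G$ is entire of order at most three, has finitely many nonreal zeros, and satisfies

$$
\log|G(iy)|\ge-C|y|\qquad\text{for large }|y|. \tag{4.4}
$$

Let $k_j$ be its real zeros. Hadamard's theorem gives $G=P\exp(h)\prod_jE_3(w/k_j)$, where $P$ is a polynomial, $h=\sum_{l\le3}h_lw^l$, and $E_3(s)=(1-s)\exp(s+s^2/2+s^3/3)$. Since

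$$2\log|E_3(iy/k)|=\log(1+y^2/k^2)-y^2/k^2,$$

monotone convergence and (4.4) give

$$
0\le\lim_{y\to\infty}y^{-2}\log|G(iy)G(-iy)|=-2\operatorname{Re}h_2-\sum_jk_j^{-2}.
$$

Thus $\sum_jk_j^{-2}<\infty$, and the product $\Pi$ in (4.3) converges. Regrouping the factors, we get

$$G=P\exp(\kappa w^3-cw^2+bw)\,\Pi,\qquad\operatorname{Re}c\ge0.$$

It remains to show that $\kappa=0$. We have $0\le\log|\Pi(iy)|\le Cy^2$, so (4.4) for both signs of $y$ forces $\operatorname{Im}\kappa=0$. Since $\Pi$ has order at most two, Hadamard's minimum modulus theorem gives $|\Pi(w)|\ge\exp(-|w|^{5/2})$ on arbitrarily large circles. As $|G|\le1$ on $\mathbb R$, this forces $\operatorname{Re}\kappa=0$. ∎

**Corollary 4.3** (Release from rest). *Let $f:=\sqrt{\rho_0}\in L^1(\mathbb R^d)$, and let $(\rho_0,0)$ be admissible on $[0,T]$ for every $T>0$. Then (4.3) holds with $v=0$, and*

$$
\int_{\mathbb R^d}e^{\varepsilon|x|^2}\sqrt{\rho_0}\,dx<\infty\qquad\text{for some }\varepsilon>0. \tag{4.5}
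$$

*If, in addition, $\rho_0\in C^3(\mathbb R^d)$, then $\nabla Q_{\mathrm B}(\rho_0)$ is unbounded.*

*Proof.* We have $u(x,-t)=\overline{u(x,t)}$ and $\hat f(0)>0$, so Theorem 4.2 applies with $v=0$. By (4.3), the Fourier transform of each coordinate marginal of $f$ is entire and bounded by $Ce^{C|w|^2}$. A finite positive measure with entire Fourier transform has all exponential moments, and they are given by analytic continuation [11, Chap. 7]. Thus $\int e^{\eta x_j}f\,dx\le Ce^{C\eta^2}$ for all real $\eta$. Chernoff's bound gives (4.5).

Suppose that $\nabla Q_{\mathrm B}(\rho_0)$ is bounded. Then $|\Delta f|\le C(1+|x|)f$. For $\eta\ge1$, let $\mathbb E_\eta$ denote the mean under the probability density proportional to $e^{\eta x_1}f$. Integration by parts, justified by (4.5), gives

$$
\eta^2=\mathbb E_\eta[\Delta f/f]\le C(1+\mathbb E_\eta|x|).
$$

We have $\eta x_1\le\frac\varepsilon2|x|^2+\frac{\eta^2}{2\varepsilon}$ and $\int e^{\eta x_1}f\ge\int_{\{x_1>0\}}f>0$. Hence Jensen's inequality yields

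$$
\exp\bigl(\tfrac\varepsilon2(\mathbb E_\eta|x|)^2\bigr)\le\mathbb E_\eta e^{\varepsilon|x|^2/2}\le Ce^{\eta^2/(2\varepsilon)}.
$$

So $\mathbb E_\eta|x|=O(\eta)$, which is a contradiction as $\eta\to\infty$. ∎

In one dimension, Theorem 4.2 also shows that a focus usually creates infinitely many vacuum points.

**Corollary 4.4** (Unbounded vacuum set). *Let $d=1$ and $f:=\sqrt{\rho_0}>0$ be continuous, with $f,\hat f\in L^1(\mathbb R)$. Let $\theta_0$ be given by (1.2) with $a<0$. If $f\notin\mathcal G$, then the vacuum set of $\Psi$ in $\mathbb R\times[0,-1/a]$ is unbounded.*

*Proof.* As in the proof of Theorem 4.2, $\psi_f$ is continuous. Suppose that the vacuum set is bounded. By (2.4) and (2.5), the zero set of $\psi_f$ in $\mathbb R\times[-\pi,0]$ is compact. It avoids $\tau\in\{-\pi,0\}$ because $f>0$.

By (2.5) with $a=0$, the free evolution of $\psi_f(\cdot,-\pi/2)$ then has a bounded zero set. This function is integrable, and its Fourier transform is $f$. Hence $f$ has the form (4.3). The product is empty because $f>0$, so $f\in\mathcal G$. ∎

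**Remark 4.5** (Meaning and scope). The short-time estimate [2, Thm. 4.1] assumes that the material acceleration $-\nabla Q_{\mathrm B}(\rho)$ is bounded. By Corollary 4.3, a solution with zero initial phase and integrable amplitude that satisfies this hypothesis on some interval cannot remain a positive classical solution forever. By (4.5), the same is true of the logistic density released from rest.

Neither the infinite product nor the polynomial can be dropped from (4.3). The product occurs in (3.8) with $a=0$. For the polynomial, take $f=(x+1)e^{-x^2/2}$ in $d=1$: the only vacuum point is $(-1,0)$, and $\hat f(k)=(1-ik)e^{-k^2/2}$ has a nonreal zero. We do not know whether nonreal zeros can occur when the vacuum set is empty.
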